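\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\bx}{\mathbf{x}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Which flows occur in the Fuller Phenomenon]{Which flows occur in the Fuller Phenomenon of multiple input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Near a junction with a singular arc, an optimal control is naturally read as a function of the logarithm of the remaining time. This paper studies which smooth flows on closed manifolds arise in this way, exactly and up to a constant rescaling of time, in the problem of minimizing $\int|x|^2dt$ subject to $x^{(q)}=u\in U$. The number of inputs and the convex body $U$ may depend on the flow.

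For $q\geq2$ every flow without rest points occurs. For even $q$ no other flow does, so the classical parity condition for junctions is the only obstruction. For $q=2$ the body can be chosen centrally symmetric and such that the prescribed flow attracts an open set of initial states, also in a family of nonlinear mechanical systems.

For $q=2$ and independent bounds $|u_i|\leq1$ an approximate version is proved. With sufficiently many inputs, it gives chattering of positive topological entropy for an open set of quadratic costs.
\end{abstract}

\maketitle

An optimal trajectory usually cannot enter a singular arc of even order in a simple way. In the example of Fuller \cite{Fuller} it switches infinitely many times, and Kupka \cite{Kupka} showed that such extremals persist under perturbation. The obstruction is the parity theorem of McDanell and Powers \cite{MP}. Oda and Tonelli \cite{OT} extended that theorem to several inputs and applied it to a multiple input version of Fuller's example and to mechanical systems. These results say that the junction is not analytic. They leave open what the control does instead.

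Several behaviors are known. There are logarithmic spirals when the control lies in a disc \cite{ZB,CM,MR}, and other planar control sets are studied in \cite{LM}. Zelikin, Lokutsievskiy and Hildebrand found irrational windings of tori \cite{ZLH12} and, for a triangle, chaos on a Cantor-like set of horseshoe type \cite{ZLH17}. Each of these is a flow in the logarithm of the remaining time. In this language the parity theorem says that, for even order, the flow has no rest point.

Here the converse is proved. For every order $q\geq2$, each smooth flow without rest points on a closed manifold, slowed down by a constant factor, is exactly the dynamics of a family of optimal controls, for a suitable smooth convex control set of large dimension (Theorem~\ref{t:class}). For even $q$ this classifies the smooth flows on closed manifolds that occur. For $q=2$ the control set can be chosen symmetric and such that the flow governs all optimal trajectories from an open set of initial states, in the quadratic problem and in the mechanical systems that have it as principal part (Theorem~\ref{t:attr}). Finally, the example of \cite{OT}, whose control set is a cube, follows any such flow approximately if the number of inputs and the matrices are chosen suitably, and it can be chaotic (Theorem~\ref{t:box} and Corollary~\ref{c:entropy}).

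The form of the question, and the use of Nash's embedding methods to answer it, come from Tao's work on potential wells \cite{Tao}. There, some flows without rest points cannot be embedded. In the present problem the role of the potential is played by a support function, which must be convex and homogeneous, and most of the construction goes into meeting these two requirements.

\section{Introduction}

Let $q\geq2$ and let $U\subset\R^n$ be a \emph{convex body}, that is, a compact convex set with $0$ in its interior. Consider the problem $(F_q)$:
\begin{align*}
\mbox{minimize } & \int_0^\infty\frac{|x|^2}{2}\,dt\\
\mbox{subject to } & \begin{cases}
x^{(q)}=u,\quad u(t)\in U \mbox{ measurable},\\
x(0),\dots,x^{(q-1)}(0)\mbox{ given}.
\end{cases}
\end{align*}
The origin can be reached from every state and the cost is strictly convex, so there is a unique optimal trajectory. The value function is finite and convex, hence continuous. Weak compactness of the controls, Fatou's lemma and uniqueness then show that the optimal trajectory depends continuously on the initial state.

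Let $h(z)=\max_{u\in U}\ip{z}{u}$. In terms of the switching function $\phi$, Pontryagin's Maximum Principle reads
\begin{equation}\label{e:pmp}
\phi^{(q)}=(-1)^{q+1}x,\qquad x^{(q)}=u,\qquad \ip{\phi}{u}=h(\phi).
\end{equation}
The rest $x=\phi=0$ is a singular arc of order $q$, and it satisfies the strict Generalized Legendre--Clebsch Condition. The following sufficient condition is standard.

\begin{lem}\label{l:suff}
A solution of \eqref{e:pmp} with $x=\phi=0$ for $t\geq T$ is optimal.
\end{lem}

\begin{proof}
Let $(x+\delta x,u+\delta u)$ be admissible, with the same initial state. Integration by parts gives
\begin{equation}\label{e:var}
\int_0^\infty\ip{x}{\delta x}dt=-\int_0^T\ip{\phi}{\delta u}dt .
\end{equation}
The right hand side is nonnegative and the cost is convex.
\end{proof}

Near a junction at time $T$, put $\tau=T-t=Te^{-s}$ and $D=d/ds$. Then $\frac{d}{dt}(\tau^kz)=\tau^{k-1}(D-k)z$. With $\phi=\tau^{2q}z(s)$, the system \eqref{e:pmp} becomes
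\begin{equation}\label{e:log}
u=p(D)z,\quad \ip{z}{u}=h(z),\qquad\mbox{where } p(\mu)=(-1)^{q+1}\prod_{k=1}^{2q}(\mu-k).
\end{equation}
This is a form of the blow-up used in \cite{ZB,ZLH17,MR}.

\section{Some definitions}

From now on $N$ is a closed connected manifold of dimension $d\geq1$, with a fixed Riemannian distance, and $Y$ is a vector field on $N$ with flow $\rho^s$. Smooth means $C^\infty$, and $N$ and $Y$ are smooth. Vector fields act on vector valued maps by differentiation. A convex body is called \emph{smooth} if its support function is smooth away from $0$ and $\nabla^2h(z)$ is positive definite on $z^\perp$. In that case the maximum condition means $u=\nabla h(z)$ for $z\neq0$.

\begin{defin}[Junction flow]\label{d:junction}
The flow $\rho$ is a junction flow of order $q$ if there are a convex body $U$ in some $\R^n$, a number $\eps>0$ and a smooth embedding $w:N\to\R^n$ with values in $\partial U$ such that the following holds. For all $y\in N$ and $T>0$, the trajectory which rests at the origin for $t\geq T$ and has the control
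\[
u(t)=w(\rho^{\eps s}y),\qquad s=\log\frac{T}{T-t},\quad 0\leq t<T,
\]
is optimal for $(F_q)$. The triple $(U,\eps,w)$ is then said to \emph{realize} $\rho$.
\end{defin}

\begin{defin}[Profile]
Let $X=\eps Y$. A smooth map $\Phi:N\to S^{n-1}$ is a profile if, for $w=p(X)\Phi$ and some $c>0$,
\begin{equation}\label{e:convex}
\ip{\Phi(y)}{w(y)}>0,\qquad \ip{\Phi(y)}{w(y)-w(y')}\geq c\dist(y,y')^2
\end{equation}
for all $y,y'\in N$. It is \emph{symmetric} if also $\ip{\Phi(y)}{w(y)+w(y')}>0$ for all $y,y'$.
\end{defin}

These conditions depend only on the kernel $\ip{\Phi(y)}{\Phi(y')}$. The next definition describes the shape that this kernel will have along an orbit.

\begin{defin}[Model]
A model of order $q$ is a function
\[
\kappa(s)=e^{-\sigma s^2/2}\Big(c_0+\sum_{j=1}^Jc_j\cos\omega_js\Big),\qquad \sigma,c_0,\dots,c_J>0,\quad \kappa(0)=1,
\]
such that $F=p(D)\kappa$ satisfies $F(0)>0$, $F''(0)<0$ and $F(s)<F(0)$ for all $s\neq0$. It is \emph{symmetric} if also $F(s)>-F(0)$ for all $s$.
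\end{defin}

\section{Junction flows and the parity of the order}

\begin{teo}\label{t:class}
Let $q\geq2$. If $Y$ has no zeros, then $\rho$ is a junction flow of order $q$, and it is realized with a smooth convex body. If $q$ is even, then $\rho$ is a junction flow of order $q$ if and only if $Y$ has no zeros.
\end{teo}

Profiles will be constructed in the next section. The following lemma turns a profile into a control set. Its first part is close to Ghomi's extension theorem for strictly convex submanifolds \cite{Ghomi}, and the parameter $\Lambda$ will be needed for stability. Let $V(y)$ be the span of $\Phi(y)$ and $d\Phi(T_yN)$, and let $\Pi(y)$ be the orthogonal projection onto $V(y)^\perp$.

\begin{lem}\label{l:body}
Let $\Phi$ be a profile. Then $\Phi$ and $w$ are embeddings. There is a smooth field $K_0$ of symmetric matrices such that, for every $\Lambda>0$, some smooth convex body has a support function $h$ with
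\[
\nabla h(\Phi(y))=w(y),\qquad \nabla^2h(\Phi(y))=K_0(y)+\Lambda\Pi(y).
\]
If $\Phi$ is symmetric, these bodies can be taken centrally symmetric.
\end{lem}

\begin{proof}
Adding the inequalities \eqref{e:convex} for $(y,y')$ and $(y',y)$ gives
\[
\ip{\Phi(y)-\Phi(y')}{w(y)-w(y')}\geq2c\dist(y,y')^2,
\]
so both maps are embeddings. Put $\mathcal Z=\Phi(N)$. In the symmetric case put $\mathcal Z=\Phi(N)\cup-\Phi(N)$. This union is disjoint, since $\Phi(y)$ and $\Phi(y')$ both have a positive product with $w(y)+w(y')$.

For small $b>0$ the map $\tilde w=w-b\Phi$ satisfies the same inequalities as $w$, with a smaller $c$. Let $h_1(z)$ be $b|z|$ plus the support function of $\tilde w(N)\cup\{0\}$, or of $\tilde w(N)\cup-\tilde w(N)$ in the symmetric case. For $z=\Phi(y)$ the maximum over this set is attained only at $\tilde w(y)$, and it is nondegenerate. By the implicit function theorem $h_1$ is smooth near $\mathcal Z$, and $\nabla h_1\circ\Phi=w$.

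Let $h_2$ be the average of $h_1$ over rotations, with a smooth density concentrated near the identity. It is smooth away from $0$, the function $h_2-b|z|$ is convex and nonnegative, and $h_2$ is as $C^2$ close to $h_1$ as desired on a fixed neighborhood of $\mathcal Z$. Take a cutoff $\chi$, homogeneous of degree $0$, supported in the cone over that neighborhood and equal to $1$ near $\mathcal Z$. Then $h_0=h_2+\chi(h_1-h_2)$ is smooth and positive, $\nabla h_0\circ\Phi=w$, and $\nabla^2h_0(z)\geq b/2$ on $z^\perp$ for $|z|=1$. Put $K_0=\nabla^2h_0\circ\Phi$.

Let $\Psi:S^{n-1}\to\R^n$ be smooth and equal, near $\mathcal Z$, to $z$ minus the nearest point of $\mathcal Z$. For $r>0$ set
\[
h(z)=h_0(z)+b'|z|\left(\sqrt{|\Psi(z/|z|)|^2+r^2}-r\right).
\]
The function $v\mapsto\sqrt{|v|^2+r^2}-r$ is nonnegative, convex and $1$-Lipschitz. Hence, for $|z|=1$, the Hessian of the added term on $z^\perp$ is at least $-Cb'$, with $C$ independent of $r$. Fix $0<b'<b/(2C)$. Then $h$ is the support function of a smooth convex body. At $\Phi(y)$ the added term has zero gradient and Hessian $(b'/r)\Pi(y)$, so one takes $r=b'/\Lambda$. In the symmetric case $\chi$ is chosen even and $\Psi$ odd, and then $h$ is even.
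\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:class}]
If $Y$ has no zeros, Lemma~\ref{l:models} and Proposition~\ref{p:profile} below give a profile. With the body of Lemma~\ref{l:body}, the functions $z(s)=\Phi(\rho^{\eps s}y)$ and $u=w(\rho^{\eps s}y)$ solve \eqref{e:log}. The derivatives of $\phi=\tau^{2q}z$ of order less than $2q$ tend to $0$ at $T$, so Lemma~\ref{l:suff} applies.

The converse is the simplest case of the parity theorem \cite{MP,OT}, and it has a direct proof for any convex body. A rest point would give an optimal trajectory with a constant control $a\neq0$ on $[0,T)$, followed by the rest. For even $q$, the function $\phi=-a\tau^{2q}/(2q)!$ satisfies the first equation in \eqref{e:pmp}, so \eqref{e:var} holds. Take $\delta u=-a$ on $[0,T]$, followed by a bounded control that brings $\delta x$ to rest at $0$ in finite time. For small $r>0$ the control $u+r\,\delta u$ is admissible. By \eqref{e:var}, the derivative of its cost at $r=0$ is $\int_0^T\ip{\phi}{a}dt<0$, a contradiction.
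\end{proof}

\section{The construction of profiles}

A high tensor power of an embedding into a sphere has an almost Gaussian kernel. On the short scale of that kernel, all vector fields without zeros look constant. This reduces the inequalities \eqref{e:convex} to those in the definition of a model, except for the equation $\ip{\Phi}{dw}=0$, which they imply and which has to be solved exactly.

\begin{lem}\label{l:models}
For each $q\geq2$ there are models with $\sigma$ arbitrarily small. For $q=2$ there are symmetric models with $\sigma\to0$ and $-\kappa''(0)\to80/21$.
\end{lem}

\begin{proof}
\emph{Reduction to a periodic function.} Suppose that $\kappa_0$ is a finite positive combination of cosines, with period $L$, and that $F_0=p(D)\kappa_0$ has the following properties:
\begin{enumerate}
\item[(a)] the maximum of $F_0$ is positive and nondegenerate, and is attained exactly on $L\mathbb Z$;
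\item[(b)] $|p'(D)\kappa_0(0)|<LF_0(0)/2$;
\item[(c)] $\lambda=1$ is a simple zero of $\lambda\mapsto Dp(D)[\kappa_0(\lambda s)]|_{s=0}$.
\end{enumerate}
Put $\tilde\kappa(s)=\sigma+\kappa_0(\lambda s)$ and $\kappa=e^{-\sigma s^2/2}\tilde\kappa$. By (c) one can choose $\lambda=1+O(\sigma)$ so that $F'(0)=0$. One has $F=e^{-\sigma s^2/2}p(D-\sigma s)\tilde\kappa$ and
\[
|p(D-\sigma s)\tilde\kappa-p(D)\tilde\kappa|\leq C\big((1+\sigma+\sigma|s|)^{2q}-1\big).
\]
Both $F(0)$ and $\max p(D)\tilde\kappa$ equal $F_0(0)+O(\sigma)$. Hence
\begin{equation}\label{e:tail}
F(s)\leq F(0)\exp\big(-\sigma s^2/2+C'\sigma(1+|s|)\big),
\end{equation}
and $F<F(0)$ outside an interval that does not depend on $\sigma$.

On that interval $F=F_0+O(\sigma)$ in $C^2$, so only fixed small neighborhoods of the points $s_k=kL/\lambda$ have to be examined. There $F''\leq-c<0$, which settles the case $k=0$. For $k\neq0$ one has $F'(s_k)=O(\sigma)$, so the local maximum is $F(s_k)+O(\sigma^2)$. For bounded $s$,
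\[
p(D-\sigma s)=p(D)-\sigma sp'(D)-\tfrac\sigma2p''(D)+O(\sigma^2).
\]
The periodicity of $\tilde\kappa$ and (b) now give
\[
F(s_k)-F(0)=-\sigma\Big(\frac{s_k^2}{2}F_0(0)+s_k\,p'(D)\kappa_0(0)\Big)+O(\sigma^2)\leq-c\sigma .
\]
Thus $\kappa/\kappa(0)$ is a model for small $\sigma$. If $\min F_0>-F_0(0)$, then \eqref{e:tail} also holds for $|F|$, and the model is symmetric.

\emph{Any order.} As $q\geq2$, there is $\omega>0$ with $\sum_{k=1}^{2q}\arctan(k/\omega)=\pi$. Then $p(i\omega)>0$. For $\kappa_0=\cos\omega s$ one has $F_0=p(i\omega)\cos\omega s$, which gives (a). Condition (b) follows from
\[
\frac{|p'(D)\kappa_0(0)|}{F_0(0)}=\sum_{k=1}^{2q}\frac{k}{k^2+\omega^2}<\frac1\omega\sum_{k=1}^{2q}\arctan\frac k\omega=\frac L2 .
\]
The function in (c) is $-\lambda\omega\operatorname{Im}p(i\lambda\omega)$. Its zero is simple because the argument of $p(i\lambda\omega)$ has nonzero derivative.

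\emph{The symmetric case.} Let $q=2$, so that $p(\mu)=-\mu^4+10\mu^3-35\mu^2+50\mu-24$. Take
\[
\kappa_0(s)=\cos\omega s+\tfrac1{20}\cos2\omega s,\qquad\omega^2=\tfrac{10}3 .
\]
Then $\kappa_0(0)=21/20$, $\kappa_0''(0)=-4$ and $\kappa_0^{(4)}(0)=20$. With $r=\cos\omega s$ and $b=50\omega/3<30.43$,
\[
F_0=\tfrac{734}{9}r+\tfrac{596}{45}(2r^2-1)-b(1-r)\sin\omega s,\qquad F_0(0)=94.8 .
\]
Therefore $F_0(0)-F_0\geq(\frac{734}9-b)(1-r)$, which gives (a). Condition (b) reads $67.5<94.8\,\pi/\omega$, which is true, and the function in (c) is $200(\lambda^4-\lambda^2)$. Finally, $(1-r)|\sin\omega s|\leq\frac43(1-r^2)+\frac3{16}(1-r)^2$, so
\begin{align*}
F_0(0)+F_0&=\tfrac{734}9(1+r)+\tfrac{1192}{45}r^2-b(1-r)\sin\omega s\\
&\geq35.27-92.97|r|+61.35r^2 .
\end{align*}
This is positive, since $92.97^2<8644<4\cdot35.27\cdot61.35$. Also $-\kappa_0''(0)/\kappa_0(0)=80/21$.
\end{proof}

The equation $\ip{\Phi}{dw}=0$ will be replaced by one of lower order. For any smooth $\Phi:N\to\R^n$ put $\Phi_0=\Phi$ and $\Phi_{j+1}=(X-2q+j)\Phi_j$, so that $w=(-1)^{q+1}\Phi_{2q}$. Define the one-form
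\[
\vartheta(\Phi)=\sum_{j=0}^{2q-1}(-1)^j(2q-j)\ip{\Phi_j}{d\Phi_{2q-1-j}} .
\]
It is additive under orthogonal direct sums of maps. Below, $L_X$ is the Lie derivative.

\begin{lem}\label{l:theta}
$(2q+1)\ip{\Phi}{d\Phi_{2q}}=(L_X-2q-1)\vartheta+\frac1{2q}\,d\big(\vartheta(X)\big)$.
\end{lem}

\begin{proof}
Let $\alpha_j=\ip{\Phi_j}{d\Phi_{2q-j}}$. Since $X\Phi_j=\Phi_{j+1}+(2q-j)\Phi_j$,
\[
(L_X-2q-1)\vartheta=\sum_{j=0}^{2q-1}(-1)^j(2q-j)(\alpha_j+\alpha_{j+1})=(2q+1)\alpha_0-\sum_{j=0}^{2q}(-1)^j\alpha_j .
\]
In $\vartheta(X)$ the terms $\ip{\Phi_j}{\Phi_{2q-1-j}}$ cancel in pairs. What remains is $q\sum_{j=0}^{2q}(-1)^j\ip{\Phi_j}{\Phi_{2q-j}}$, whose differential is $2q\sum_{j=0}^{2q}(-1)^j\alpha_j$.
\end{proof}

For a map $a:N\to\R^l$ define the one-forms
\[
\beta_{ij}(a)=\ip{Y^ia}{dY^ja},\qquad \nu_k(a)=\beta_{k,k-1}(a).
\]

\begin{lem}\label{l:nash}
Suppose that $Y$ has no zeros. There is an embedding $\iota:N\to S^{l-1}$ such that $|Y\iota|$ is constant, $\ip{\iota(y)}{\iota(y')}\geq0$ for all $y,y'$, and the map
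\[
a\longmapsto(|a|^2,\nu_1(a),\dots,\nu_q(a))
\]
sends every $C^\infty$ neighborhood of $\iota$ in $C^\infty(N,\R^l)$ onto a $C^\infty$ neighborhood of its value at $\iota$.
\end{lem}

\begin{proof}
Embed $N$ in a Euclidean space, and let $\iota_1$ be the list of all monomials of degrees $1,\dots,2q$ in the coordinates, scaled so that $|\iota_1|<1/2$. Put $\iota_2=(\iota_1,\sqrt{1/4-|\iota_1|^2})$. Choose a Riemannian metric $g'$ for which $g'(Y,Y)+|Y\iota_2|^2$ is constant. By Nash's theorem \cite{Nash}, $(N,g')$ embeds isometrically in a Euclidean space. Wrapping each coordinate axis around a small circle gives an isometric immersion $\iota_3$ with $|\iota_3|=1/2$. Then $\iota=(1/\sqrt2,\iota_2,\iota_3)$ has the first two properties.

Polynomials of degree at most $2q$ realize every $2q$-jet. Hence, in flow box coordinates with $Y=\partial_1$, the vectors $a$ and $\partial_iY^ja$, for $1\leq i\leq d$ and $0\leq j<2q$, are linearly independent when $a$ is near $\iota$. Given a function $\gamma_0$ and one-forms $\gamma_1,\dots,\gamma_q$, let $\eta$ be the pointwise solution of least norm of
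\[
\ip{\eta}{a}=\gamma_0,\qquad\ip{\eta}{dY^{2k-2}a}=0,\qquad\ip{\eta}{dY^{2k-1}a}=\gamma_k\quad(1\leq k\leq q).
\]
The derivative of $|a|^2$ in the direction $\eta$ is $2\gamma_0$. That of $\nu_k$ is
\[
\ip{Y^k\eta}{dY^{k-1}a}-\ip{Y^{k-1}\eta}{dY^ka}+d\ip{Y^{k-1}\eta}{Y^ka}.
\]
Moving the derivatives away from $\eta$ by the Leibniz rule, one finds that this is $2(-1)^k\gamma_k$ plus a linear differential expression in $\gamma_1,\dots,\gamma_{k-1}$. The system is triangular. So the linearization has a right inverse which is a differential operator, with coefficients depending smoothly on a finite jet of $a$.

By the Nash--Moser theorem \cite[Part III, Theorem 1.1.3]{Hamilton}, a smooth tame map between tame Fr\'echet spaces, whose derivative has a smooth tame family of right inverses, is locally surjective. Spaces of smooth sections over $N$ are tame, and nonlinear differential operators are smooth tame maps \cite[Part II]{Hamilton}. The theorem therefore applies on every small neighborhood of $\iota$.
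\end{proof}

\begin{prop}\label{p:profile}
Suppose that $Y$ has no zeros, and let $\kappa$ be a model whose $\sigma$ is less than a certain positive constant depending only on $q$. After multiplying $Y$ by a positive constant, there are a metric $g$ with $g(Y,Y)=\sigma$ and, for $\eps=m^{-1/2}$ with $m$ any large integer, a profile $\Phi_\eps$. It is symmetric if $\kappa$ is. In flow box charts, as $m\to\infty$,
\begin{equation}\label{e:kernel}
\ip{\Phi_\eps(y)}{\Phi_\eps(y+\eps v)}\longrightarrow\kappa(s)\,e^{-g_y(v^\perp,v^\perp)/2},
\end{equation}
locally uniformly with all derivatives in $(y,v)$. Here $v=sY+v^\perp$ and $g_y(Y,v^\perp)=0$.
\end{prop}

\begin{proof}
\emph{The kernel.} Take $\iota$ from Lemma~\ref{l:nash}, let $g$ be the induced metric, and scale $Y$ so that $|Y\iota|^2=\sigma$. For a frequency $\omega$, let $\iota_\omega:N\to\mathbb C^l$ be the map $\iota+i\eps\omega Y\iota/(2\sigma)$ divided by its norm, which is constant. Let $b_\omega(y,y')$ be the Hermitian product of $\iota_\omega(y)$ and $\iota_\omega(y')$, antilinear in the first factor. Taylor's formula gives
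\[
b_\omega(y,y+\eps v)=1-\eps^2\big(g(v,v)/2+i\omega s\big)+O(\eps^3).
\]
So $b_\omega^m=\exp(\eps^{-2}\log b_\omega)$ extends to a smooth function of $(\eps,y,v)$, equal to $e^{-g(v,v)/2-i\omega s}$ at $\eps=0$. For $a:N\to S^{l-1}$ set
\[
\Phi=\big(\sqrt{c_0}\,a^{\otimes m},\ \sqrt{c_1}\,\iota_{\omega_1}^{\otimes m},\dots,\sqrt{c_J}\,\iota_{\omega_J}^{\otimes m}\big),
\]
regarded as a map into a real unit sphere. Its kernel is
\[
c_0\ip{a(y)}{a(y')}^m+\sum_jc_j\operatorname{Re}\,b_{\omega_j}(y,y')^m .
\]
Thus \eqref{e:kernel} holds whenever $a=a_\eps\to\iota$ in $C^\infty$.

In the variables $(y,v)$ the operators $\eps\partial_y$ and $\eps\partial_{y'}$ become $\eps\partial_y-\partial_v$ and $\partial_v$. Hence, for $a=\iota$, the contribution of each summand of $\Phi$ to $\eps\vartheta(\Phi)$ is smooth in $(\eps,y)$ up to $\eps=0$. By Lemma~\ref{l:theta},
\begin{equation}\label{e:zero}
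\eps\vartheta(\Phi)\big|_{\eps=0}=(-1)^q\eps\ip{\Phi}{dw}\big|_{\eps=0}=(-1)^qF'(0)\,g(Y,\cdot)/\sigma=0 .
\end{equation}

\emph{The exact correction.} The map $a_\eps$ will be chosen so that $\vartheta(\Phi)=0$. If $|a|=1$, then $\beta_{00}=0$ and
\begin{gather*}
L_Y\beta_{ij}=\beta_{i+1,j}+\beta_{i,j+1},\qquad 2\beta_{kk}=d(\nu_k(Y)),\\
\ip{Y^ia}{Y^{j+1}a}=\beta_{ij}(Y).
\end{gather*}
By induction, the forms $\beta_{ij}$ with $i+j\leq2q-2$ are linear differential expressions in $\nu_1,\dots,\nu_{q-1}$. For $i+j=2q-1$ the same is true of $\beta_{ij}-(-1)^{q-i}\nu_q$.

The form $\eps\ip{X^ia^{\otimes m}}{dX^ja^{\otimes m}}$ is obtained by applying $r=i+j+1$ derivatives to $\eps^r\ip{a(y)}{a(y')}^m$ and setting $y'=y$. It is a sum over the partitions of these derivatives into blocks. Blocks with one element contribute zero. A partition into $k\leq r/2$ blocks has the coefficient $\eps^rm(m-1)\cdots(m-k+1)$, a polynomial in $\eps$ which vanishes at $0$ unless $r=2k$. Therefore
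\[
\eps\vartheta(a^{\otimes m})=\Theta(\eps;\nu_1,\dots,\nu_{q-1})+(-1)^qq(2q+1)\,\eps^{2q-2}\nu_q,
\]
where $\Theta$ is polynomial in $\eps$ and in the jets of its other arguments.

At $\eps=0$ only partitions into pairs survive, so $\Theta(0;\nu)=Q(\nu_1(Y))\nu_1$ for a polynomial $Q$ depending only on $q$. The first equality in \eqref{e:zero}, applied to $a^{\otimes m}$, and $\beta_{01}=-\nu_1$ give $Q(0)=\pm p'(0)\neq0$. The derivative of $\Theta(0;\cdot)$ at $\nu_1(\iota)$ acts pointwise, with eigenvalues among $Q(\sigma)$ and $Q(\sigma)+\sigma Q'(\sigma)$. It is invertible for small $\sigma$.

Now regard $\nu_1,\dots,\nu_q$ as independent unknowns in the equation $\eps\vartheta(\Phi)=0$. By \eqref{e:zero}, the forms $\nu_k(\iota)$ solve it at $\eps=0$. Solving order by order, one finds smooth forms $\mu_j$ such that replacing $\nu_1(\iota)$ by $\nu_1(\iota)+\sum_{j=1}^{2q-2}\eps^j\mu_j$ leaves an error $O(\eps^{2q-1})$ in every $C^k$ norm. A change of $\nu_q$ of size $O(\eps)$ removes this error exactly. By Lemma~\ref{l:nash} the resulting forms are those of maps $a_\eps\to\iota$ with $|a_\eps|=1$. This defines $\Phi_\eps$, and Lemma~\ref{l:theta} gives $\ip{\Phi_\eps}{dw}=0$.

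\emph{The inequalities.} The function $H(y,y')=\ip{\Phi_\eps(y)}{w(y')}$ is obtained by applying $p(X)$ to the kernel in the variable $y'$. Write $r=\dist(y,y')$, and let $b$ be one of the functions $b_{\omega_j}$ or $\ip{a_\eps(y)}{a_\eps(y')}$. For small $\eps$ one has $-1/2\leq\operatorname{Re}b\leq1-cr^2$ and $\operatorname{Im}b=O(\eps r)$, so $|b|\leq e^{-c'r^2}$. Also $mXb=O(1+r/\eps)$, and $mX^jb=O(1)$ for $j\geq2$. Hence
\[
|H(y,y')|\leq C(1+r/\eps)^{2q}e^{-c''r^2/\eps^2},
\]
which is less than $F(0)/2$ for $r\geq R\eps$, with $R$ independent of $\eps$.

For $r\leq R\eps$ use \eqref{e:kernel}. The function $v\mapsto H(y,y+\eps v)$ converges in $C^2$, uniformly in $y$, to $F(s)e^{-g(v^\perp,v^\perp)/2}$. This limit attains its maximum $F(0)$ only at $v=0$, and nondegenerately. Moreover, $v=0$ is a critical point for each $\eps$, since $\ip{\Phi_\eps}{dw}=0$. So \eqref{e:convex} holds for small $\eps$. If $\kappa$ is symmetric, the infimum of the limit exceeds $-F(0)$, and the profile is symmetric.
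\end{proof}

\section{The Jacobi equation along a profile}

From now on $q=2$. For a smooth body, \eqref{e:log} is the equation $p(D)z=\nabla h(z)$, a smooth autonomous system on an open subset of $\R^{4n}$. The $3$-jets of the solutions $\Phi(\rho^{\eps s}y)$ form an invariant copy $\tilde N$ of $N$. With $\bar p=-p$, the variational equation along $\tilde N$ is
\begin{equation}\label{e:jacobi}
\mathcal L\eta=\bar p(D)\eta+K(\rho^{\eps s}y)\eta=0,\qquad K=K_0+\Lambda\Pi\geq0 .
\end{equation}
A large $\Lambda$ confines the slowly varying solutions near the bundle $V$, where their exponents can be computed. Fix $\gamma=1/200$.

\begin{prop}\label{p:split}
If $Y$ has no zeros, there are a symmetric profile and a centrally symmetric body as in Lemma~\ref{l:body} for which \eqref{e:jacobi} has a continuous invariant splitting
\[
\R^{4n}=E^s\oplus T\tilde N\oplus E^1\oplus E^u
\]
over $N$. The ranks are $2n-d-1$, $d$, $1$ and $2n$. The exponential growth rates lie, uniformly, in $(-\infty,-\gamma)$, $[-\gamma/10,\gamma/10]$, $(\gamma,5/2)$ and $(5/2,\infty)$, respectively.
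\end{prop}

\begin{proof}
Take a symmetric model from Lemma~\ref{l:models} and the profiles of Proposition~\ref{p:profile}. The parameters will be fixed in the order $\sigma$, $\eps$, $\Lambda$.

\emph{The operator on $V$.} Along an orbit put $Y_1=Y$, and let $Y_2,\dots,Y_d$ be a $g$-orthonormal frame of $Y^\perp$, parallel for the projected connection. The vectors $e_0=\Phi$ and $e_j=\eps\,d\Phi(Y_j)$ span $V$. Homogeneity of $h$ and the identity $\nabla h\circ\Phi=w$ give $Ke_0=0$ and $Ke_j=\eps\,dw(Y_j)$. So the fourth order operator
\[
(\mathcal L_{11}a)_i=\Big\langle e_i,\mathcal L\sum_ja_je_j\Big\rangle,\qquad a:\R\to\R^{d+1},
\]
depends only on $\Phi$. By \eqref{e:kernel}, the matrix $\ip{e_i(s)}{e_j(s+r)}$ converges, as $\eps\to0$, to
\[
\begin{pmatrix}\kappa(r)&\kappa'(r)\\-\kappa'(r)&-\kappa''(r)\end{pmatrix}\oplus\kappa(r)I_{d-1},
\]
and $\ip{e_i}{Ke_j+\bar p(D)e_j}\to0$ for $j\geq1$. The convergence holds with all derivatives, for bounded $r$, uniformly in $s$ and in the orbit. Hence the coefficients of $\mathcal L_{11}$ converge to constants. The limit has an invertible leading coefficient and the symbol
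\[
\begin{pmatrix}R_0(\mu)&R_1(\mu)-R_1(0)\\-R_1(\mu)&R_2(\mu)-R_2(0)\end{pmatrix}\oplus\big(R_0(\mu)-R_0(0)\big)I_{d-1},
\]
where $R_0,R_1,R_2$ are the values at $0$ of $\bar p(\mu+D)$ applied to $\kappa,\kappa',-\kappa''$.

\emph{The exponents of the limit.} Put $A=-\kappa''(0)$, $\zeta=\mu-5/2$ and $Z=\zeta^2$. The equation $F'(0)=0$ says that $\kappa^{(4)}(0)=5A$. From
\[
\bar p(\mu+D)=(Z-\tfrac14)(Z-\tfrac94)+(4\zeta^3-5\zeta)D+(6Z-\tfrac52)D^2+4\zeta D^3+D^4
\]
one gets
\begin{align*}
R_0(\mu)&=(Z-\tfrac14)(Z-\tfrac94)-A(6Z-\tfrac{15}2),\\
R_1(\mu)&=-4A\zeta(Z-\tfrac{25}4),\\
R_2(\mu)-R_2(0)&=A(Z-\tfrac{25}4)(Z-\tfrac{105}4).
\end{align*}
The determinant of the symbol is therefore
\begin{equation}\label{e:det}
\begin{split}
A\,(Z-\tfrac{25}4)^d\,(Z-\tfrac94)\,&(Z+\tfrac{15}4-6A)^{d-1}\\
&\times\big[(Z-\tfrac14)(Z-\tfrac{105}4)+10A(Z+\tfrac{35}4)\big].
\end{split}
\end{equation}
For $A=80/21$ one has $6A-15/4>19$, and the bracket is $Z^2+\frac{487}{42}Z+\frac{16315}{48}$. Its roots are complex conjugate, with $|Z|>18.4$ and $\operatorname{Re}Z>-5.8$. For them
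\[
(\operatorname{Re}\zeta)^2=\tfrac12(|Z|+\operatorname{Re}Z)>6.3>(\tfrac52+\gamma)^2 .
\]
Fix $\sigma$ so small that these inequalities persist. Then the only roots with $-\gamma\leq\operatorname{Re}\mu\leq5/2$ are $\mu=0$, of multiplicity $d$, and $\mu=1$, which is simple.

\emph{Return to the full operator.} Let $\mu_-\leq\mu_+$ belong to $\{-\gamma,\gamma,5/2\}$, and let $\ell(s)$ be smooth and equal to $\mu_\pm s$ near $\pm\infty$. The limit operator maps $e^\ell H^2(\R)$ onto $e^\ell H^{-2}(\R)$, and the dimension of its kernel is the number of roots with $\mu_-<\operatorname{Re}\mu<\mu_+$. Both properties hold in an open ball around this operator in the operator norm. Fix $\eps$ so small that $\mathcal L_{11}$ lies in the concentric ball of half the radius, for all orbits and all such $\mu_\pm$. Require also that $\|d\rho^{\eps s}\|\leq Ce^{\gamma|s|/10}$.

Complete the $e_j$ by a parallel orthonormal frame of $V^\perp$. After conjugation by $e^\ell$, the operator $\mathcal L$ takes the form
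\[
\begin{pmatrix}\mathcal L_{11}&\mathcal L_{12}\\\mathcal L_{21}&\mathcal L_{22}+\Lambda\end{pmatrix}.
\]
The off-diagonal blocks have order at most three, and $\mathcal L_{22}$ has leading term $D^4$. The coefficients of the $\mathcal L_{ij}$ do not depend on $\Lambda$, and they are bounded, with their derivatives, uniformly in the orbit. For large $\Lambda$, interpolation gives
\[
\ip{(\mathcal L_{22}+\Lambda)b}{b}\geq\tfrac12\|D^2b\|_{L^2}^2+\tfrac\Lambda2\|b\|_{L^2}^2\geq c\sqrt\Lambda\,\|b\|_{H^1}^2 .
\]
So $\mathcal L_{22}+\Lambda:H^2\to H^{-2}$ is invertible, and its inverse has norm $O(\Lambda^{-1/2})$ from $H^{-1}$ to $H^1$. The Schur complement $\mathcal L_{11}-\mathcal L_{12}(\mathcal L_{22}+\Lambda)^{-1}\mathcal L_{21}$ thus differs from $\mathcal L_{11}$ by $O(\Lambda^{-1/2})$ as an operator from $H^2$ to $H^{-2}$. For a fixed large $\Lambda$ it follows that $\mathcal L$ is surjective, with the same kernel dimension as the limit operator, on all orbits and for all the weights above.

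\emph{The splitting.} Take $\mu_-=\mu_+=\mu$. Then $\mathcal L$ is invertible, and by regularity it is so from $e^{\mu s}H^4$ to $e^{\mu s}L^2$. The associated first order system is invertible from $e^{\mu s}H^1$ to $e^{\mu s}L^2$. Indeed, any forcing term can be moved to the last block row by first solving a constant companion system with no exponent of real part $\mu$.

Two standard facts are now used. For a bounded matrix function $M$, the operator $D-M(s):H^1\to L^2$ is invertible exactly when the system has an exponential dichotomy on $\R$ \cite{BG}. If, over each point of a compact base flow, the forward bounded and the backward bounded solutions form complementary subspaces, then these subspaces vary continuously and the dichotomy is uniform \cite{SS}.

So there are uniform dichotomies at the rates $-\gamma$, $\gamma$ and $5/2$, and they define four invariant bundles. The kernel dimensions for $(-\gamma,\gamma)$ and $(\gamma,5/2)$ show that the two middle bundles have ranks $d$ and $1$. The first of them contains $T\tilde N$ and so equals it.

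It remains to find the other ranks. Take $T=1$, so that $\tau=e^{-s}$. The function $\psi(t)=\tau^4\eta$ solves
\begin{equation}\label{e:psi}
\psi^{(4)}+\tau^{-4}K\psi=0 .
\end{equation}
For two solutions, $\sum_{j=0}^3(-1)^j\langle\psi_1^{(j)},\psi_2^{(3-j)}\rangle$ is constant. It equals $e^{-5s}$ times a fixed symplectic form in the jets of $\eta_1$ and $\eta_2$. Letting $s\to+\infty$ and $s\to-\infty$ shows that $E^s\oplus T\tilde N\oplus E^1$ and $E^u$ are isotropic. They are complementary, so both have rank $2n$.
\end{proof}

\begin{lem}\label{l:inj}
A solution in $E^s\oplus T\tilde N\oplus E^1$ with $\psi^{(2)}=\psi^{(3)}=0$ at $t=0$ vanishes identically.
\end{lem}

\begin{proof}
Multiply \eqref{e:psi} by $\psi$ and integrate by parts over $[0,1)$. The boundary terms at $t=1$ vanish because the growth rate is less than $5/2$. Thus $\int(|\ddot\psi|^2+\tau^{-4}\ip{K\psi}{\psi})\,dt=0$, and $\psi$ is affine. Since $\psi=O(\tau^{3/2})$, it is zero.
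\end{proof}

\begin{remark}
The logarithmic spiral in the disc corresponds to $A=5$. The bracket in \eqref{e:det} is then $\mu^2(\mu-5)^2+36\mu(\mu-5)+630$, the polynomial found by Manita and Ronzhina \cite{MR}. It has roots with $\operatorname{Re}\mu\approx0.34$, so the spiral is unstable. The two frequencies in Lemma~\ref{l:models} were chosen to move these roots into the left half plane while keeping the control set symmetric.
\end{remark}

\section{Attracting junction flows in Hamiltonian systems}

Consider the problem $(M)$:
\begin{align*}
\mbox{minimize } & \int_0^\infty c(x)\,dt\\
\mbox{subject to } & \begin{cases}
\ddot x=P(x)+u,\quad u(t)\in U\mbox{ measurable},\\
(x,\dot x)(0)=\sx ,
\end{cases}
\end{align*}
where:
\begin{enumerate}
\item $P:\R^n\to\R^n$ and $c:\R^n\to\R$ are smooth;
\item $P(0)=0$, $c(0)=0$ and $c(x)>0$ for $x\neq0$;
\item $\nabla^2c(0)$ is the identity.
\end{enumerate}
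The dynamics and costs of the Hamiltonian systems in \cite{OT} take this form after linear changes of the state and of the control. Here the control set is a general convex body.

\begin{teo}\label{t:attr}
Suppose that $Y$ has no zeros. Then $\rho$ has a realization $(U,\eps,w)$ of order $2$, with $U$ smooth and centrally symmetric, that has the following property. For all $P$ and $c$ as above there are an open set $\Omega\subset\R^{2n}$, with $0$ in its closure, and a surjective $C^1$ submersion $\pi:\Omega\to N$ such that, for each $\sx\in\Omega$, the problem $(M)$ has a unique optimal trajectory. It reaches the origin at a finite time $T$, and its control satisfies
\[
u(T-Te^{-s})=w\big(\rho^{\eps s}\pi(\sx)\big)+O(e^{-\gamma s})\qquad\mbox{as }s\to\infty .
\]
\end{teo}

\begin{proof}
Take the profile and the body of Proposition~\ref{p:split}. The normal extremals with $\phi\neq0$ satisfy
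\[
\ddot x=P(x)+\nabla h(\phi),\qquad\ddot\phi=P'(x)^\intercal\phi-\nabla c(x).
\]
With $x=\tau^2\xi$, $\dot x=\tau\upsilon$, $\phi=\tau^4z$ and $\dot\phi=\tau^3z_1$, this becomes
\begin{equation}\label{e:blow}
\begin{aligned}
D\xi&=2\xi+\upsilon,& D\upsilon&=\upsilon+P(\tau^2\xi)+\nabla h(z),\\
Dz&=4z+z_1,& Dz_1&=3z_1+\tau^2P'(\tau^2\xi)^\intercal z-\tau^{-2}\nabla c(\tau^2\xi),\\
D\tau&=-\tau .
\end{aligned}
\end{equation}
The first four right hand sides are smooth and even in $\tau$, also across $\tau=0$. At $\tau=0$ they give $p(D)z=\nabla h(z)$. So $\tilde N\subset\{\tau=0\}$ is an invariant manifold, with stable bundle $E^s\oplus\R\partial_\tau$ and unstable bundle $E^1\oplus E^u$.

The stable manifold theorem \cite{HPS,Fenichel} is used in the following form. Suppose that the normal rates of a compact invariant manifold exceed $\gamma$ in absolute value, and that its tangential rates do not exceed $\gamma/10$ in absolute value. Then it has arbitrarily small forward invariant $C^1$ local stable manifolds $W$. These carry a $C^1$ retraction $\pi_0$ onto the invariant manifold, with fibers tangent to the stable bundle, and the orbits of a point and of its image approach each other like $O(e^{-\gamma s})$. Here $\dim W=d+(2n-d-1)+1=2n$. Let $W_+=W\cap\{\tau>0\}$.

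\emph{Optimality.} A point of $W_+$ with $\tau=T$ gives an extremal on $[0,T)$ along which $x,\dot x,\phi,\dot\phi$ tend to $0$. Continue it by the rest. Let $x+\delta x$ be any admissible trajectory with the same initial state. If $W$ is small, then $T$ and the initial state are small, so on $[0,T]$ both trajectories stay in a fixed ball where $\nabla^2c\geq1/2$. The adjoint equation and the maximum condition give
\begin{align*}
\int_0^T\ip{\nabla c(x)}{\delta x}dt&=-\int_0^T\ip{\phi}{\delta u+P(x+\delta x)-P(x)-P'(x)\delta x}dt\\
&\geq-CT^4\int_0^T|\delta x|^2dt .
\end{align*}
So the difference of the costs is at least
\[
(\tfrac14-CT^4)\int_0^T|\delta x|^2dt+\int_T^\infty c(\delta x)\,dt ,
\]
and the extremal is the unique optimal trajectory.

\emph{The initial states fill an open set.} Let $\Sigma:W_+\to\R^{2n}$ be the map $(\tau^2\xi,\tau\upsilon)$. It is injective. Indeed, the state determines the optimal trajectory. This determines $T$, because $u\in\partial U$ before $T$ and $u=0$ afterwards, and then $\phi$, by the adjoint equation with zero data at $T$.

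After dividing its two components by $\tau^2$ and $\tau$, the differential of $\Sigma$ is
\[
(\delta\xi,\delta\upsilon)+\frac{\delta\tau}{\tau}(2\xi,\upsilon).
\]
Evaluate it on a continuous local frame of $TW\cap\ker d\tau$ and on $\tau$ times a continuous tangent field with $\delta\tau=1$. The resulting matrix extends continuously to $\tau=0$. At a point of $\tilde N$ it is the map
\begin{equation}\label{e:limitmap}
(E^s\oplus T\tilde N)\times\R\ni(\eta,r)\longmapsto(\delta\xi,\delta\upsilon)(\eta)+r(2\xi,\upsilon),
\end{equation}
where $(\delta\xi,\delta\upsilon)(\eta)=-(\psi^{(2)},\psi^{(3)})|_{t=0}$ in the notation of \eqref{e:psi}.

Let $z(s)$ be the solution through this point. Translation in $s$ and translation in $t$ give two solutions of \eqref{e:jacobi}, namely $\eta_0=Dz$ and $\eta_1=e^s(D-4)z$. The first lies in $T\tilde N$. The second lies in $E^1\setminus\{0\}$, since $|z|=1$ implies $|(D-4)z|\geq4$. Their values of $(\delta\xi,\delta\upsilon)$ are $(2\xi+\upsilon,\upsilon+w)$ and $(\upsilon,w)$. So \eqref{e:limitmap} sends $(\eta,r)$ to $(\delta\xi,\delta\upsilon)(\eta+r\eta_0-r\eta_1)$, and it is injective by Lemma~\ref{l:inj}.

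Hence, for small $W$, the map $\Sigma$ is a $C^1$ diffeomorphism onto an open set $\Omega$. Put $\pi=\pi_0\circ\Sigma^{-1}$, identifying $\tilde N$ with $N$. It is a submersion because $\pi_0$ is one near $\tilde N$. It is onto because each fiber of $\pi_0$ is tangent to $\partial_\tau$ and so meets $W_+$. The asymptotic formula follows from $u=\nabla h(z)$.
\end{proof}

\begin{cor}\label{c:stat}
In the setting of Theorem~\ref{t:attr}, suppose that the forward orbits of a set of positive (respectively full) volume in $N$ are equidistributed with respect to a probability measure $\mu$. Then, for a set of initial states of positive (respectively full) Lebesgue measure in $\Omega$, and for every continuous $f$,
\[
\lim_{S\to\infty}\frac1S\int_0^Sf\big(u(T-Te^{-s})\big)\,ds=\int_Nf\circ w\;d\mu .
\]
\end{cor}

\begin{proof}
Under a surjective $C^1$ submersion, preimages of null sets are null and preimages of sets of positive measure have positive measure.
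\end{proof}

For instance, $\rho$ may be the geodesic flow of a closed hyperbolic surface, or a flow without rest points that has a hyperbolic strange attractor, with its Sinai--Ruelle--Bowen measure \cite{BR}. Chaotic optimal controls are then observed with positive probability.

\section{Back to the extension of Fuller's example}

The example in \cite{OT} is $\dot x=M_1v$, $\dot v=M_2u$, with $|u_i|\leq1$ and running cost $|x|^2/2$. The matrices are symmetric, $M_1$ is positive definite and $M_2$ is invertible. A linear change of the state turns it into the problem $(B)$:
\begin{align*}
\mbox{minimize } & \int_0^\infty\frac{x^\intercal Gx}{2}\,dt\\
\mbox{subject to } & \ \ddot x=u,\quad|u_i(t)|\leq1,\quad i=1,\dots,k,
\end{align*}
where $G=M_2M_1^2M_2$ can be any positive definite matrix. The dilations $(x,\dot x)\mapsto(r^2x,r\dot x)$, $r>0$, send optimal trajectories to optimal trajectories and multiply the cost by $r^5$. Homogeneity below refers to these dilations.

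\begin{teo}\label{t:box}
Suppose that $Y$ has no zeros. There are $\eps,S_0>0$ such that, for all $S\geq S_0$ and $\delta>0$, one can find
\begin{itemize}
\item a number $k$ of inputs and a nonempty open set $\mathcal G$ of positive definite matrices,
\item dilation invariant sets $\mathcal K\subset\mathcal O\subset\R^{2k}\setminus\{0\}$, with $\mathcal O$ open and $\mathcal K$ compact modulo dilations,
\item continuous maps $\theta:\mathcal O\to(0,\infty)$ and $\pi:\mathcal O\to N$, homogeneous of degrees $1$ and $0$, where $\pi$ has a continuous section with values in $\mathcal K$,
\end{itemize}
with the following property. Let $G\in\mathcal G$, let $\bx(t)$ be the optimal state trajectory of $(B)$ from $\bx\in\mathcal K$, and put $t_s=(1-e^{-s})\theta(\bx)$. Then
\begin{enumerate}
\item $\bx(t_s)\in\mathcal O$ and $\dist\big(\pi(\bx(t_s)),\rho^{\eps s}\pi(\bx)\big)<\delta$ for $0\leq s\leq S$;
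\item $\bx(t_S)$ is in the interior of $\mathcal K$, and $\theta(\bx(t_S))<\theta(\bx)/2$.
\end{enumerate}
\end{teo}

\begin{proof}
Take $U$ and $\eps$ from Theorem~\ref{t:attr}, with $P=0$ and $c=|x|^2/2$. Then $\tau$ decouples in \eqref{e:blow}. Using dilations, the proof of that theorem gives an open dilation invariant set $\Omega$ with coordinates $(\varpi,T)\in W_0\times(0,\infty)$, where $W_0$ is a local stable manifold of $\tilde N$ in $\{\tau=0\}$. At time $(1-e^{-s})T$ the optimal state is $(\varpi(s),e^{-s}T)$, where $\varpi(s)$ is the orbit of $\varpi$.

Let $W_1$ be a compact neighborhood of $\tilde N$ in $W_0$. Choose $S_0\geq1$ such that the flow takes $W_1$ into its interior at all times $S\geq S_0$. Let $\mathcal B$ be the value function, and let $C_0$ exceed its maximum on $W_1\times\{1\}$.

\emph{From the body to a polytope.} Choose centrally symmetric polytopes with $U\subset U_j\subset(1+1/j)U$. Their value functions satisfy $\mathcal B_j\leq\mathcal B$. If $\sx_j\to\sx$, any limit of the $U_j$-optimal trajectories from $\sx_j$ is admissible for $U$, and its cost is at most $\lim\mathcal B(\sx_j)=\mathcal B(\sx)$. So these trajectories converge locally uniformly to the $U$-optimal one.

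\emph{From a polytope to a cube.} Fix $j$ and write $U_j=\Gamma^{-1}([-1,1]^k)$, with $\Gamma:\R^n\to\R^k$ linear and injective. Write the points of $\R^k$ as $\Gamma x+x'$, with $x'$ orthogonal to the image of $\Gamma$. Write the controls as $\Gamma u+u'$ and the states as $\bx=(\sx,\sx')$. Consider $(B)$ with the running cost $(|x|^2+\lambda|x'|^2)/2$, and call its value function $\mathbf B_\lambda$.

Suppose that $\lambda\to\infty$, that $\sx_\lambda\to\sx$, and that $\mathbf B_\lambda(\sx_\lambda,\sx'_\lambda)\leq C_0$. It is claimed that the component $\sx_\lambda(t)$ of the optimal trajectory converges locally uniformly to the $U_j$-optimal trajectory $\sx(t)$ from $\sx$, and that
\begin{equation}\label{e:limsup}
\limsup\mathbf B_\lambda(\bx_\lambda(t))\leq\mathcal B_j(\sx(t))\qquad\mbox{for each }t>0 .
\end{equation}

Put $\|\sx'\|=|x'|^{1/2}+|\dot x'|$. The acceleration is bounded, so homogeneity gives $\|\sx'(t)\|^5\leq C\int_t^\infty|x'|^2\leq C/\lambda$. For each component $f$ of $x'$ one has $\int\dot f^4=[f\dot f^3]-3\int f\dot f^2\ddot f$. With Young's inequality this gives $\int_0^\infty\|\sx'\|^4dt\leq C/\lambda$.

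Along a subsequence $\sx_\lambda(t)$ converges to some trajectory $\sx(t)$. It is admissible for $U_j$, because $u'\to0$ weakly. Given $t>0$, there is $t^*\in[t-\lambda^{-1/10},t]$ with $\|\sx'(t^*)\|^4\leq C\lambda^{-9/10}$, and so $\lambda\|\sx'(t^*)\|^5\to0$. Starting at $t^*$, use $u=0$ and $|u'|\leq1$ to bring $\sx'$ to zero in time $O(\|\sx'(t^*)\|)$. This costs $o(1)$. Then use the $U_j$-optimal control. Since $\mathbf B_\lambda$ does not increase along optimal trajectories, this proves \eqref{e:limsup} for the limit trajectory. By Fatou's lemma, its cost on $[t,\infty)$ is at most $\mathcal B_j(\sx(t))$. Letting $t\to0$ shows that it is optimal, and the claim follows.

\emph{The trapping set.} Put $\mathcal O=\{\bx:\sx\in\Omega\}$. For $\sx=(\varpi,T)$ define $\theta(\bx)=T$ and $\pi(\bx)=\pi_0(\varpi)$, and let
\[
\mathcal K=\{\bx\in\mathcal O:\ \varpi\in W_1,\ \mathbf B_\lambda(\bx)\leq C_0T^5\}.
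\]
Its slice $\theta=1$ is compact. It contains $\tilde N\times\{1\}\times\{0\}$, since $\mathbf B_\lambda(\sx,0)\leq\mathcal B(\sx)$, and this gives the section of $\pi$.

Choose first $j$ and then $\lambda$ large. By the two convergence statements, uniformly on this slice and for $s\leq S$, the component $\sx(t_s)$ is as close as desired to $(\varpi(s),e^{-s})$. Also, $\mathbf B_\lambda(\bx(t_S))$ exceeds $e^{-5S}\max_{W_1\times\{1\}}\mathcal B$ by as little as desired. This gives (1) and (2) on the slice, and by dilation on $\mathcal K$. Both conditions are open, and optimal trajectories depend continuously on the initial state and on $G$. So they hold, with the same $\mathcal K$, for all nearby $G$.
\end{proof}

By (2) the theorem can be applied repeatedly. Thus every optimal trajectory from $\mathcal K$ reaches the origin at a finite time $T(\bx)$, which is continuous on $\mathcal K$ as the sum of a uniformly convergent series. Up to that time, its projection to $N$ follows an infinite chain of orbit segments of $\rho$ within $\delta$. The dilation classes of the nonzero states on these trajectories form a compact set. On it, $\bx\mapsto\bx((1-e^{-s})T(\bx))$ defines a continuous semiflow, the \emph{optimal semiflow in logarithmic time}.

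\begin{cor}\label{c:entropy}
For some $k$ and a nonempty open set of matrices $G$, the optimal semiflow in logarithmic time of the problem $(B)$ has positive topological entropy.
\end{cor}

\begin{proof}
Let $\rho$ be the suspension of an automorphism of the $2$-torus with eigenvalues $e^{\pm b}$, $b>0$. Its universal cover is $\R^3$, with the metric $e^{2br}d\xi^2+e^{-2br}d\eta^2+dr^2$ and the field $Y=\partial_r$. Fix $S=S_0$ and take $\delta$ small, in particular less than $\eps S/2$ and than half the injectivity radius.

For $\xi_0\in[0,1]$, start at the point of the section that lies over $(\xi_0,0,0)$, and lift to $\R^3$ the projection of its orbit. At each application of Theorem~\ref{t:box} the coordinate $r$ grows by at least $\eps S/2$. During the $j$-th application $\xi$ varies by at most $C\delta e^{-jb\eps S/2}$, with $C$ independent of $\delta$. So $\xi$ has a limit $\Xi(\xi_0)$, and $|\Xi(\xi_0)-\xi_0|<1/3$ if $\delta$ is small.

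By compactness, each application takes a bounded logarithmic time. Hence there is $c>0$ such that $e^{-br}$ and $|\xi-\Xi|$ are $O(e^{-cs})$ at logarithmic time $s$, uniformly in $\xi_0$. In particular $\Xi$ is continuous, and its image contains $[1/3,2/3]$.

Suppose that two values of $\xi_0$ differ by less than $\delta$, and that the projections of their orbits stay $\delta$-close in $N$ up to time $s$. Then the lifts also stay $\delta$-close, so the two values of $\Xi$ differ by $O(e^{-cs})$. Therefore there are at least $c'e^{cs}$ orbits whose projections are pairwise $\delta$-separated by time $s$. Since $\pi$ is uniformly continuous on the compact set of classes, the entropy is at least $c$.
\end{proof}

\begin{remark}
The number of inputs and the factor $\eps$ depend on the flow, and no useful bound on them is obtained. Attraction is proved only for $q=2$. For odd $q$, the flows with rest points are not classified here.
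\end{remark}

\begin{remark}
Theorem~\ref{t:box} gives approximate orbits, and not a conjugacy. Whether the chaos of Corollary~\ref{c:entropy} is seen from a set of initial states of positive measure, as it is for smooth bodies by Corollary~\ref{c:stat}, is not decided here.
\end{remark}

\end{document}
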